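# The Sample Complexity of Random Weight Perturbation: Exponential in Depth for Independent Filters, Linear for Coupled Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Random weight perturbation (RWP) trains a network to have low loss under Gaussian weight noise, in the hope that such flat minima generalize. The usual guarantees also charge for the width or the weight norms. We show that the filter-wise RWP loss controls generalization by itself, uniformly over all widths, input dimensions and weights. For leaky ReLU networks of fixed depth $H$ and noise level $\sigma$, the sample complexity at constant accuracy is $\tilde\Theta(\sigma^{-2H})$. The exponential dependence on depth comes from the independence of the noise across filters. We introduce a coupled perturbation under which each filter has exactly the same distribution as before. Its generalization gap on $n$ samples is $\mathrm{poly}(1/\sigma)\cdot\tilde O(\sqrt{H/n})$, and this rate is optimal in $H$ and $n$ up to logarithms. The proof simulates a noisy layer of any width, to exponentially small error, from a small sample of its neurons. Both results cover ReLU under an activation condition checked on the training set.

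## 1 Introduction

Deep networks can fit arbitrary labels, so a small training loss says little about the test loss. A popular remedy is to require that the loss stay small when the weights are perturbed. Sharpness-aware minimization (SAM) uses adversarial weight perturbation (AWP) for this purpose (Foret et al., 2021). Random weight perturbation (RWP) uses Gaussian noise scaled to the norm of each filter (Bisla et al., 2022).

Li et al. (2024) showed that RWP can match or beat SAM in practice when the perturbation is generated with care and the perturbed loss is mixed with the original one. Their theory concerns smoothness and convergence, with smoothness standing in for generalization. This leaves open the question behind the method: *does a small RWP loss imply generalization, however large the network is, and from how many samples?*

The direct PAC-Bayes argument does not answer this question, since its divergence term grows with the number of filters. For the trace of the Hessian the answer is negative, as the flattest interpolators can memorize (Wen et al., 2023).

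In this paper, we answer the question for filter-wise RWP, and the answer leads to a better perturbation. Our contributions are as follows:

- We determine the sample complexity of the perturbation used by Li et al. It is $\tilde\Theta(\sigma^{-2H})$ at every fixed depth $H$, with no dependence on widths, input dimension or weight norms (Theorems 1 and 2).
- We show that coupling the filters, without changing the distribution of any one of them, makes the dependence on depth linear up to logarithms, and that this is optimal (Theorems 3 and 4).
- We give a statistical reason for mixing in the original loss: it yields a size-free guarantee for the unperturbed network (Proposition 1).

## 2 Related Work

**Flat Minima and Generalization.** The link goes back to Hochreiter & Schmidhuber (1997). Dinh et al. (2017) showed that common sharpness measures are not scale invariant. Wen et al. (2023) ask whether all flattest minimizers generalize, and note that the available bounds for general architectures contain a dimension or a norm. Positive results are known for particular two-layer models and data distributions (Wen et al., 2023; Vardhan et al., 2026). Petzka et al. (2021) relate flatness to multiplicative perturbations of one layer, which have the same form as our coupled noise.

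**Size-independent Bounds.** Neyshabur et al. (2015) and Golowich et al. (2018) remove the width at the price of a product of Frobenius norms. Theorem 1 builds on their peeling method. A recent preprint (arXiv:2612.08890) obtains width-free descriptions by sampling, under Frobenius and operator norm constraints. The all-layer margin bound of Wei & Ma (2020) avoids norm products but keeps a complexity term for each layer.

Closest to Theorem 3 is the compression bound of Arora et al. (2018). Their noise sensitivity uses the input noise that our coupled perturbation induces, and our activation condition is their *activation contraction*. Their bound also involves layer cushions, interlayer smoothness, and an interlayer cushion that is at most $1/\sqrt{\text{width}}$.

**Noisy Networks.** PAC-Bayes bounds for weight noise depend on the weight norm (Dziugaite & Roy, 2017; Jacobson et al., 2026). Fathollah Pour & Ashtiani (2022) compose noisy layers in total variation, an idea we also use. Their bound for sigmoid networks is free of norms but grows with the number of parameters.

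## 3 Preliminary

We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. The letter $\gamma$ denotes a standard Gaussian scalar or vector. The letters $c,C$ denote positive absolute constants.

**Assumption 1 (Networks).** Let $\phi(t)=\max(t,\alpha t)$ with $\alpha\in[0,1]$. A network of depth $H$ is a list $w=(W_1,\dots,W_H)$ of matrices of any compatible sizes. It computes
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\phi(z_l),\qquad f(x;w)=z_H\in\mathbb R .$$

**Assumption 2 (Data).** The sample $\mathcal S$ consists of $n$ independent draws from a distribution $\mathcal D$ on $(\mathbb R^d\setminus\{0\})\times\{\pm1\}$. The dimension $d$ is arbitrary.

Fix $\sigma\in(0,1]$. *Filter-wise RWP* adds an independent $\mathcal N(0,\sigma^2|w_j|^2I)$ vector to every row (filter) $w_j$ of every layer. For $\kappa\in(0,1]$, define
$$\ell(w;x,y)=\mathbb P_\epsilon\big[yf(x;w+\epsilon)\le0\big],$$
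$$\ell^\kappa(w;x,y)=\mathbb P_\epsilon\big[yf(x;w+\epsilon)\le0\ \text{ or }\ |h_l|<\kappa|z_l|\text{ for some }l<H\big],$$
where $h_l,z_l$ belong to the perturbed network. We study
$$\mathrm{Gap}=\sup_w\big(\mathbb E_{\mathcal D}\,\ell(w;x,y)-\mathbb E_{\mathcal S}\,\ell^\kappa(w;x,y)\big),$$
where the supremum is over **all** networks of depth $H$.

For leaky ReLU and $\kappa\le\alpha$ we have $\ell^\kappa=\ell$. Then Gap is the ordinary generalization gap of the RWP objective with the 0-1 loss. For ReLU, $\ell^\kappa$ also counts the training passes in which an activation removes almost all of a layer's norm.

Some such condition is needed for ReLU. Take inputs $e_0+e_i$ for $1\le i\le 2n$, all labelled $+1$. Let the output be $(x_0)_+$, and add a neuron $M(x_i-x_0/2)_+$ with outgoing weight zero for each unsampled $i$. For small $\sigma$ and $n\le e^{c/\sigma^2}$, these neurons are almost always silent on the sample. As $M\to\infty$, they make the perturbed prediction a coin flip off the sample.

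## 4 Filter-wise RWP v.s. AWP

| Perturbation | Samples needed for a small constant gap, over all network sizes |
|---|---|
| AWP shared by the whole sample | unbounded |
| Filter-wise RWP | $\tilde\Theta(\sigma^{-2H})$ for fixed $H$ |
| Coupled RWP (Section 5) | $\tilde O(H\sigma^{-16})$, and $\tilde\Omega(H)$ for small $\sigma$ |

*Table 1: Comparison for a fixed leaky ReLU activation.*

**The SAM objective has no size-free bound.** Let $H=1$ and $y=1$, and let $x$ be uniform on $d\gg n^2$ basis vectors. The sampled points are distinct with high probability. Take $w$ to be their sum. A perturbation of norm $\rho|w|$ causes at most $\rho^2n$ training errors, yet the test error is at least $1-n/d$.

**The RWP objective has one.**

**Theorem 1 (Generalization of filter-wise RWP).** *Let $\varepsilon,\delta\in(0,1)$ and $\Lambda_0=\log\frac{2H}{\kappa\sigma\varepsilon}$. Under filter-wise RWP, $\mathrm{Gap}\le\varepsilon$ with probability at least $1-\delta$ whenever*
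$$n\ \ge\ \sigma^{-2H}\Big(\frac{CH\Lambda_0}{\kappa\varepsilon}\Big)^{10H}+\frac{C\log(1/\delta)}{\varepsilon^2}.$$

**Theorem 2 (Memorization under filter-wise RWP).** *Let $\sigma\le1/10$, $\kappa\le1/2$ and $n\le(2\sigma^2)^{-H}/20$. For every labelling of $2n$ orthonormal inputs, some network of depth $H$ has $\ell^\kappa\le0.01$ on each of them. Consequently, there is a distribution for which $\mathrm{Gap}\ge0.48$ on every sample.*

The proofs are in Appendices A and B. We make three remarks.

1. For fixed $H$, $\kappa\le1/2$ and $\varepsilon<0.48$, the bounds match up to powers of $\log(1/\sigma)$.
2. The mechanism is that each layer passes on noise of relative size $\sigma$. A signal much weaker than $\sigma^H\prod_l\|W_l\|_F$ is therefore lost.
3. The guarantee deteriorates quickly. At $\sigma=0.01$, a value used by Li et al., three sufficiently wide layers can memorize billions of labels. They do so by duplicating filters, so that the independent noise averages out.

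## 5 Improving the Perturbation

### 5.1 Coupling the Filters

The last remark suggests that duplicated filters should receive the same noise. We define *coupled RWP* (c-RWP) by
$$\epsilon_l=\sigma W_lG_l,$$
where the $G_l$ are independent square matrices with i.i.d. standard Gaussian entries.

Row $j$ of $\epsilon_l$ is still distributed as $\mathcal N(0,\sigma^2|w_j|^2I)$. Only the joint law of the rows changes. No gradient is needed to generate the noise, so the perturbed and original gradients can still be computed in parallel. On a single example, c-RWP amounts to adding $\sigma|h_{l-1}|\gamma$ to the input of layer $l$.

**Theorem 3 (Generalization of c-RWP).** *Let $\Lambda=\log\frac{2nH}{\kappa\sigma}$. Under c-RWP, with probability at least $1-\delta$,*
$$\mathrm{Gap}\le\frac{C\Lambda^{37}}{\kappa^4\sigma^8}\sqrt{\frac Hn}+\sqrt{\frac{2\log(1/\delta)}n}.$$

**Theorem 4 (Optimality in depth and sample size).** *Let $\alpha,\kappa\le1/2$, $H\ge C$ and $\sigma\le c/\log(nH)$. Under c-RWP, there is a distribution for which*
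$$\mathbb E\,\mathrm{Gap}\ge c\min\Big\{1,\sqrt{\frac H{n\log H}}\Big\}.$$

The proofs are in Appendices C and D.

**Idea of the proof.** We sample $k$ neurons per layer, working from the output downwards. The sampled neurons see only a $k$-dimensional projection of their input, blurred by Gaussian noise.

Plain subsampling has two defects. Estimating that projection takes more than $k$ neurons of the layer below, so the widths grow exponentially. Its error also decays only polynomially in $k$.

We avoid both defects by simulating the blurred projection without estimating its mean. A signed combination of several subsampling rates does this from at most $k$ neurons, with exponentially small error. Hypercontractivity shows that the combination is almost a probability measure, so the errors of the layers only add.

**The noise leaves the class expressive.** Lemma 6 in Appendix D shows that c-RWP networks compute every Boolean circuit of width $m$ and depth $H-1$ at noise level $\sigma=\tilde\Theta(m^{-1/2})$. Minimizing $\mathbb E_{\mathcal S}\ell^\kappa$ over networks of all sizes, with no other regularizer, therefore learns these circuits agnostically from $\tilde O(Hm^8/\varepsilon^2)$ samples.

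### 5.2 Incorporating the Original Loss

Theorems 1 and 3 concern the perturbed network, as PAC-Bayes bounds usually do. This restriction is necessary. Suppose $\alpha\le1/2$, $y=1$, and the data vanish on a large set $J$ of coordinates. A suitable multiple of $\sum_{j\in J}(\phi(x_j)+\phi(-x_j))$ has perturbed output with mean $1$ and variance $O(\sigma^2)$. Its unperturbed output is $0$.

The mixed objective of Li et al. rules this out. For the squared loss it is
$$L^{\rm m}(w)=\lambda\,\mathbb E_{\mathcal S}\mathbb E_\epsilon(f(x;w+\epsilon)-y)^2+(1-\lambda)\,\mathbb E_{\mathcal S}(f(x;w)-y)^2 .$$

**Proposition 1 (Generalization of the mixed objective).** *Let $\alpha>0$, $\lambda\in(0,1)$ and $|x|=1$. Under either perturbation, with probability at least $1-\delta$, every network with $L^{\rm m}(w)\le1$ satisfies*
$$\mathbb P_{\mathcal D}[yf(x;w)\le0]\le\frac{L^{\rm m}(w)}{1-\lambda}+\frac{C}{\alpha^{H-1}\sigma^H}\sqrt{\frac H{\lambda n}}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

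This is a short consequence of Golowich et al. (2018); see Appendix E.

## 6 Conclusion

Flatness under filter-wise RWP implies generalization for networks of every size, but the sample cost is exponential in depth. Coupling the filters makes it nearly linear. The joint law of the noise thus matters in a way that its filter-wise variances do not reveal.

Our results are for fully connected networks without hidden biases. They establish rates and are not numerically useful certificates. We do not expect the power of $\sigma$ in Theorem 3 to be sharp, and we have not tested c-RWP empirically.

## Appendix A. Proof of Theorem 1

If some $W_l=0$, then $\ell=\ell^\kappa=1$ and there is nothing to prove. Both losses are scale invariant. So here and in Appendix C we assume $|x|=1$ and $\|W_l\|_F=1$.

**Lemma 1.** *Let $X=\sum_is_i^2(u_i+\sigma\gamma_i)^2$, where $\sum_is_i^2=1$ and the $u_i$ are arbitrary. For $\theta,v>0$,*
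$$\mathbb P[X\le\sigma^2v]\le e^{\theta v/2}\prod_i(1+\theta s_i^2)^{-1/2}.$$
*In particular, $\mathbb P[\sqrt X\le\sigma t]\le2t$ for all $t>0$.*

*Proof.* Apply Markov's inequality to $e^{-\theta X/(2\sigma^2)}$, whose mean is at most the displayed product. For the last claim, take $v=t^2=1/\theta$ and use $\prod_i(1+\theta s_i^2)\ge1+\theta$. ∎

**A surrogate loss.** For each fixed $x$, the perturbed hidden layers have the same law as
$$z_l=W_lh_{l-1}+\sigma|h_{l-1}|b_l,\qquad b_{l,j}=|w_{l,j}|\gamma_{l,j},$$
where the $b_l$ do not depend on $x$. Put $t=\varepsilon/(12H)$, $A=1/t$ and $\eta=\kappa\sigma t/2$. By Markov's inequality and Lemma 1, with probability at least $1-3Ht$,
$$|b_l|\le A\quad\text{and}\quad|z_l|\ge\sigma t|h_{l-1}|\qquad\text{for all }l<H.\tag{1}$$

For any parameters with $\|W_l\|_F\le1$ and $|b_l|\le A$, define a clipped recursion. Start from $h_0=x$ and $s_0=r_0=1$, and set
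$$z_l=W_lh_{l-1}+\sigma s_{l-1}b_l,\quad h_l=\phi(z_l),\quad s_l=\max(|h_l|,\eta s_{l-1}),\quad r_l=\max(|z_l|,\eta s_{l-1}).$$
Then $s_l,r_l\in[\eta^l,(2A)^l]$. Let $\psi(v)=\min(1,(2-2v)_+)$ and
$$F(x,y)=\min\Big\{1,\ \Phi\Big(-\frac{yW_Hh_{H-1}}{\sigma s_{H-1}}\Big)+\sum_{l=1}^{H-1}\psi\Big(\frac{s_l}{\kappa r_l}\Big)\Big\}.$$

Suppose (1) holds. There are two cases.

- If all true ratios $|h_l|/|z_l|$ are at least $\kappa/2$, clipping is inactive. Then $F$ is at least the error probability over the last layer's noise, with equality when all ratios are at least $\kappa$.
- Otherwise, $s_l\le\kappa r_l/2$ at the first offending layer, and $F=1$.

Hence $\bar F=\mathbb E_b[F\,\mathbf 1\{\max_l|b_l|\le A\}]$ satisfies $\ell-3Ht\le\bar F\le\ell^\kappa+3Ht$. It suffices to bound the uniform deviation of the class of all $F$ by $\varepsilon/2$.

**Peeling.** Write $R(f)=\mathbb E\sup|\frac1n\sum_i\xi_if(x_i,y_i)|$, where the $\xi_i$ are random signs and the supremum runs over all parameters of $f$. Suppose that
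$$|\Psi(v)-\Psi(v')|\le\lambda_1|v_1-v_1'|+\lambda_2|v_2-v_2'|,$$
where $\Psi$ may depend on the example. Suppose also that some member of the class $\Psi(f_1,f_2)$ is bounded by $M$. The vector contraction inequality (Maurer, 2016), applied after subtracting that member, gives
$$R(\Psi(f_1,f_2))\le4\lambda_1R(f_1)+4\lambda_2R(f_2)+M/\sqrt n.\tag{2}$$
We always use the member with zero parameters.

With $v$ ranging over the unit ball, let
$$V_l=R(v\cdot h_l)+\sigma R(s_l)+\sigma R(r_l)+n^{-1/2},$$
so $V_0\le4/\sqrt n$. The weight $\sigma$ on the norm terms is what produces the sharp exponent.

In layer $l$, put $d_j^2=|w_j|^2+b_j^2/A^2$, so that $\sum_jd_j^2\le2$. Then $z_{l,j}=d_j\tau_j$, where each $\tau_j$ has the form
$$\tau=v\cdot h_{l-1}+\sigma\beta s_{l-1},\qquad|v|\le1,\quad|\beta|\le A.$$
We have $R(\tau)\le AV_{l-1}$ and $|\tau|\le2As_{l-1}$. Since $v\cdot h_l=\sum_jv_jd_j\phi(\tau_j)$ and $\sum_j|v_jd_j|\le\sqrt2$, we get $R(v\cdot h_l)\le CAV_{l-1}$.

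For $s_l$, let $\rho$ range over the $N\le CH\Lambda_0$ powers of two in $[\eta^H/2,\,2(2A)^H]$. Let $\chi_\rho$ be the piecewise linear hat function with support $[\rho/2,2\rho]$ and $\chi_\rho(\rho)=1$. Define
$$q_\rho=\sum_jd_j^2\min\{\phi(\tau_j)^2,16A^2\rho^2\},\qquad p_\rho=\max\{\sqrt{q_\rho},\,\eta\rho/2\}\le6A\rho .$$
Whenever $\chi_\rho(s_{l-1})>0$ we have $q_\rho=|h_l|^2$. Therefore
$$s_l=\sum_\rho\chi_\rho(s_{l-1})\max(p_\rho,\eta s_{l-1}).$$

By (2) with $M=0$, we get $R(q_\rho)\le CA^2\rho V_{l-1}$, and then $R(p_\rho-\eta\rho/2)\le CA^2V_{l-1}/\eta$. Each summand of $s_l$ is $1$-Lipschitz in $p_\rho$ and $13A$-Lipschitz in $s_{l-1}$. Since $\sigma/\eta=2A/\kappa$, (2) with $M=1$ gives
$$\sigma R(s_l)\le CNA^3V_{l-1}/\kappa .$$
The same argument without $\phi$ bounds $\sigma R(r_l)$. Thus $V_l\le(CNA^3/\kappa)V_{l-1}$.

Finally, $\Phi(-yv/(\sigma s))$ has partial derivatives bounded by $1/(\sigma s)$ in $v$ and by $1/s$ in $s$. Both partial derivatives of $\psi(s/(\kappa r))$ are bounded by $2/(\kappa r)$. So
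$$R(F)\le\frac{CH\max_{l<H}V_l}{\kappa\sigma\eta^{H-1}}\le\frac{\sigma^{-H}}{\sqrt n}\Big(\frac{CNA^4}{\kappa^2}\Big)^H.$$
By symmetrization and McDiarmid's inequality, with probability $1-\delta$ the uniform deviation is at most twice this bound plus $\sqrt{\log(1/\delta)/(2n)}$. This is at most $\varepsilon/2$ for the stated $n$. ∎

## Appendix B. Proof of Theorem 2

Let $d=2n$, let the inputs be $e_1,\dots,e_d$, and put $a_0=\sum_iy_ie_i/\sqrt d$. For $l\ge1$, put $a_l=(1,\dots,1,-1,\dots,-1)/\sqrt{2m}\in\mathbb R^{2m}$. Each layer $l<H$ has $m$ rows equal to $a_{l-1}$, followed by $m$ rows equal to $-a_{l-1}$. The last layer is $W_H=a_{H-1}^\top$.

Normalize the input of a hidden layer, and suppose its inner product with $a_{l-1}$ is $t$. The pre-activations are then $\pm t+\sigma\gamma_j$. We have
$$\phi(z)-\phi(-z)=(1+\alpha)z,\qquad\phi(z)^2+\phi(-z)^2=(1+\alpha^2)z^2 .$$
So as $m\to\infty$, in probability and uniformly in $t\in[-1,1]$,
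$$\frac{a_l\cdot h_l}{|h_l|}\to\frac{1+\alpha}{\sqrt{2(1+\alpha^2)}}\cdot\frac t{\sqrt{t^2+\sigma^2}},\qquad\frac{|h_l|^2}{|z_l|^2}\to\frac{1+\alpha^2}2>\kappa^2 .$$

The limiting cosines $t_l$ have the sign of the label. They satisfy $t_0^{-2}=d$ and $t_l^{-2}\le2+2\sigma^2t_{l-1}^{-2}$. Hence
$$\sigma^2t_{H-1}^{-2}\le4\sigma^2+(2\sigma^2)^Hn\le0.09 .$$
Therefore $\ell^\kappa\to\Phi(-|t_{H-1}|/\sigma)<0.001$, and a large finite $m$ proves the first claim.

For the second claim, let $\mathcal D$ be uniform on these inputs with $y=1$. Memorize $+1$ on the sampled inputs and $-1$ on the others. The gap is at least $0.99/2-0.01$. ∎

## Appendix C. Proof of Theorem 3

For a sufficiently large absolute constant $C_0$, set
$$P=\lceil C_0\Lambda\rceil,\qquad B=\frac{P^2}{\kappa\sigma},\qquad k=\Big\lceil\frac{B^4P^{28}}{\sigma^4}\Big\rceil,\qquad N=\frac k2,$$
$$\tau=\frac{BP^3}{\sqrt k},\qquad\eta=P^3\tau,\qquad A=\eta\sqrt k=BP^6 .$$
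These symbols are local to this appendix. We have $k\le e^{P/10}$ and $\eta A\le\sigma^2/P^2$, and $P$ exceeds any absolute constant we need. We write $\|\nu\|_1$ for the total variation norm of a signed measure.

### C.1 Simulating a Gaussian from few samples

We use Richardson extrapolation over subsampling rates, as in the higher-order jackknife (see Jiao & Han, 2020). Let $1/q_0,\dots,1/q_P$ be the Chebyshev extremal points of $[1,P^2]$, and let $c_r$ be their Lagrange weights at $0$. For every polynomial $\Pi$ of degree at most $P$,
$$\sum_rc_r\Pi(1/q_r)=\Pi(0),\qquad\text{and}\qquad\sum_r|c_r|\le\Big(\frac{P+1}{P-1}\Big)^P\le9.\tag{3}$$
Indeed, the $c_r$ alternate in sign, so $\sum_r|c_r|$ is the value of the Chebyshev polynomial of degree $P$ at $(P^2+1)/(P^2-1)$.

Given a finite list $Z=((a_i,b_i))_i$ in $\mathbb R^k\times\mathbb R$, let $I_q$ keep each index independently with probability $q$. Define
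$$\mu_q=\frac{\sum_{i\in I_q}a_ib_i}{\big(qN\sum_{i\in I_q}b_i^2\big)^{1/2}},\qquad\nu_Z=\sum_rc_r\,\mathbb E_{I_{q_r}}\mathcal N(\mu_{q_r},\sigma^2I),\qquad\bar\nu_Z=\frac{\nu_Z}{\|\nu_Z\|_1},$$
with $0/0=0$. The measure $\nu_Z$ has total mass one and $1\le\|\nu_Z\|_1\le9$. It is unchanged when all $b_i$ are multiplied by a positive number.

**Lemma 2.** *Let $(a,b)$ be finitely supported, with $\mathbb Eaa^\top=I_k$, $|a|^2\le3k$, $\mathbb Eb^2=1$ and $|b|\le B$. Let $Z$ consist of a Poisson$(N)$ number of independent copies. Then*
$$\big\|\mathbb E\bar\nu_Z-\mathcal N(\mathbb E[ab],\sigma^2I)\big\|_1\le C2^{-P}.$$

We first prove an auxiliary estimate. Call a random pair $(U,Y)\in\mathbb R^k\times\mathbb R$ *small* if $\mathbb Ee^{\theta\cdot U/\tau}\le e$ for all $|\theta|\le1$, and $\mathbb Ee^{\pm Y/\tau}\le e$.

Let $\omega_i$ be independent Poisson or Bernoulli variables with means $\lambda_i$. Then $\log\mathbb Ee^{s(\omega_i-\lambda_i)}\le\lambda_is^2$ for $|s|\le1$. Hence $\sum_i(\omega_i-\lambda_i)(x_i,y_i)$ is small whenever
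$$|x_i|,|y_i|\le\tau,\qquad\sum_i\lambda_ix_ix_i^\top\preceq\tau^2I,\qquad\sum_i\lambda_iy_i^2\le\tau^2.\tag{4}$$

For $\Delta\in\mathbb C^k$, with the bilinear dot product, put
$$e_\Delta(\gamma)=\exp\big(\Delta\cdot\gamma/\sigma-\Delta\cdot\Delta/(2\sigma^2)\big).$$
In Gaussian $L^2$ we have $\langle e_\Delta,e_{\Delta'}\rangle=\exp(\Delta\cdot\overline{\Delta'}/\sigma^2)$. For real $\Delta$, the function $e_\Delta$ is the density of $\mathcal N(\mu+\Delta,\sigma^2I)$ relative to $\mathcal N(\mu,\sigma^2I)$ at the point $\mu+\sigma\gamma$.

**Lemma 3.** *Let $(U,Y)$ be small and let $|\mu|\le3A$. Define*
$$\mathcal E=\{\|U\|_\infty\le\eta,\ |\mu\cdot U|\le\eta|\mu|,\ |Y|\le\eta\},\qquad\Delta(t)=\frac{\mu+tU}{\sqrt{1+tY}}-\mu .$$
*Then $\mathbb P(\mathcal E^c)\le e^{-P^3/2}$. For complex $|t|\le2$ and real $1\le\rho\le P$, we have $\|\mathbb E[\mathbf 1_{\mathcal E}e_{\rho\Delta(t)}]\|_{L^2}\le4$.*

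*Proof.* A union bound gives $\mathbb P(\mathcal E^c)\le2e(k+2)e^{-P^3}$. On $\mathcal E$ we have $|U|\le A$, and $\Delta(t)=s\mu+s'U$ with $|s|\le2\eta$ and $|s'|\le3$. For an independent copy $(U',Y')$, on $\mathcal E\cap\mathcal E'$,
$$\frac{\rho^2}{\sigma^2}|\Delta\cdot\overline{\Delta'}|\le\frac{P^2}{\sigma^2}\big(72\eta^2A^2+9|U\cdot U'|\big)\le1+|U\cdot\theta|,\qquad\theta=\frac{9P^2U'}{\sigma^2}.$$
On $\mathcal E'$ we have $|\theta|\le9/\eta\le1/\tau$. Conditioning on the copy bounds the squared norm by $2e^2\le16$. ∎

*Proof of Lemma 2.* **Step 1: the bias.** Put $\mu=\mathbb E[ab]$, so $|\mu|\le1$. For $q\in[P^{-2},1]$, let
$$U=\frac1{qN}\sum_{i\in I_q}a_ib_i-\mu,\qquad Y=\frac1{qN}\sum_{i\in I_q}b_i^2-1 .$$
The retained counts of the atoms of $(a,b)$ are independent Poisson variables. The vector jumps are at most $2\sqrt3BP^2/\sqrt k$. The scalar jumps and both variance terms in (4) are at most $2B^2P^2/k$. So $(U,Y)$ is small, and $\mu_q=\mu+\Delta(1)$ on $\mathcal E$.

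Expand $e_{\Delta(t)}=\sum_pt^pD_p$ near $t=0$. Since $\Delta(t)$ depends only on $(tU,tY)$, each $D_p$ is a homogeneous polynomial of degree $p$ in $(U,Y)$. Its coefficients lie in $L^2$ and do not depend on $q$.

The first cumulants of $(U,Y)$ vanish, and its joint cumulants of order $j\ge2$ are constant multiples of $q^{1-j}$. Therefore
$$\sum_{p\le P}\mathbb ED_p=\Pi(1/q)$$
for an $L^2$-valued polynomial $\Pi$ of degree at most $P$, with $\Pi(0)=1$.

Lemma 3 and Cauchy's estimate give $\|\mathbb E[\mathbf 1_{\mathcal E}D_p]\|_{L^2}\le4\cdot2^{-p}$.

To handle $\mathcal E^c$, note that $|\Delta(t)|\le\sigma$ when $|t|\le\sigma/(4|U|+4|Y|)$. Cauchy's estimate then gives
$$\|D_p\|_{L^2}\le2\big(4(|U|+|Y|)/\sigma\big)^p.$$
Each coordinate of a small pair has $L^{2p}$ norm at most $Cp\tau$. So for $p\le P$, Cauchy–Schwarz gives
$$\|\mathbb E[\mathbf 1_{\mathcal E^c}D_p]\|_{L^2}\le2(CPk/\sigma)^Pe^{-P^3/4}\le e^{-P^2}.$$

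Thus the density of $\mathbb E\,\mathcal N(\mu_q,\sigma^2I)$ relative to $\mathcal N(\mu,\sigma^2I)$ is within $C2^{-P}$ of $\Pi(1/q)$ in $L^1$. By (3),
$$\|\mathbb E\nu_Z-\mathcal N(\mu,\sigma^2I)\|_1\le C2^{-P}.$$

**Step 2: near positivity.** It remains to show that $\mathbb E(\|\nu_Z\|_1-1)\le C2^{-P}$.

We use the matrix Chernoff bound (Tropp, 2012). If $0\preceq X_i\preceq RI_k$ are independent and $\|\sum_i\mathbb EX_i\|=v$, then $\mathbb P[\|\sum_iX_i\|\ge sv]\le k(e/s)^{sv/R}$ for $s\ge e$. Apply it to $k$ copies of $aa^\top$ with $s=3P$. Outside probability $Ce^{-P}$, the following hold:

- $Z$ has at most $k$ entries;
- $\sum_ia_ia_i^\top\preceq3kPI$;
- the event $\mathcal E$ of Step 1 occurs for $q=1$.

Fix such a $Z$ and rescale so that $\sum_ib_i^2=N$. Then $|b_i|\le\sqrt2B$, and $\mu'=\sum_ia_ib_i/N$ satisfies $|\mu'|\le3A$.

Redefine $(U,Y)$, $\mathcal E$ and $\Delta$ with $\mu'$ in place of $\mu$. Only $I_q$ is now random. The vector jumps are at most $5BP^2/\sqrt k$, and the other quantities in (4) are at most $24B^2P^3/k$. So Lemma 3 applies again.

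Let $O_s$ be the Ornstein–Uhlenbeck operator, which satisfies $O_se_\Delta=e_{s\Delta}$. It contracts mean-zero functions in $L^2$ by a factor $s$. By hypercontractivity (Nelson, 1973), $\|O_sg\|_{L^P}\le\|g\|_{L^2}$ for $s\le(P-1)^{-1/2}$. Put
$$R_q=\mathbb E[e_{\Delta(1)}\mid\mathcal E]=O_{1/\sqrt P}\,O_{1/\sqrt P}\,\mathbb E[e_{P\Delta(1)}\mid\mathcal E].$$
The last conditional expectation has mean one and $L^2$ norm at most $5$. Hence $\|R_q-1\|_{L^P}\le5/\sqrt P$.

It follows that $R=\sum_rc_rR_{q_r}$ has mean one and $\|R-1\|_{L^P}\le1/2$. The negative part of $R$ is at most $|R-1|^P$, so $\|R\|_{L^1}\le1+2^{1-P}$. Finally, the density of $\nu_Z$ relative to $\mathcal N(\mu',\sigma^2I)$ is within $18e^{-P^3/2}$ of $R$ in $L^1$. ∎

### C.2 Sampling the neurons

Let $W\in\mathbb R^{m\times m'}$ have rows $w_j$ and $\|W\|_F=1$, where $m,m'\ge k$. Let $Q\in\mathbb R^{m\times k}$ have orthonormal columns, and denote its rows by $Q_j$. We combine leverage scores with residual norms, as in Cohen et al. (2015).

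**Lemma 4.** *There is a probability vector $p$, with $|Q_j|^2,|w_j|^2\le3kp_j$, that has the following property. Let $u$ be any unit vector and $z=W(u+\sigma\gamma)$. With probability at least $1-4e^{-P}$, we have $|z|\ge\sigma e^{-P}$, and there is a set $J$ such that*
$$\sum_{j\in J}(p_j+z_j^2)\le e^{-20P},\qquad|z_j|\le\frac{12P}\sigma\sqrt{p_j}\,|z|\quad\text{for }j\notin J .$$

*Proof.* Let $r=5P$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $W$. Write $W=W'+W''$, where $W'$ keeps the top $r$ of them, and put $\vartheta=\|W''\|_F$. Let $\pi_j$ be the squared norm of the projection of $e_j$ onto the range of $W'$, so $\sum_j\pi_j\le r$. Choose a probability vector with
$$3p_j\ge\frac{\pi_j}r+\frac{|w_j''|^2}{\vartheta^2}+\frac{|Q_j|^2}k,$$
omitting the middle term if $\vartheta=0$. Then $|w_j|^2\le\pi_j+|w_j''|^2\le18Pp_j$.

Lemma 1 gives $|z|\ge\sigma e^{-P}$ outside probability $2e^{-P}$.

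If $\vartheta>0$, put $\theta=r/\vartheta^2$. Either $\theta s_i^2\ge1$ for all $i\le r$, or the numbers $\theta s_i^2$ with $i>r$ lie in $[0,1]$ and sum to $r$. In both cases $\prod_i(1+\theta s_i^2)\ge2^r$. So Lemma 1 gives $|z|\ge\sigma\vartheta/2$ outside probability $e^{r/8}2^{-r/2}\le e^{-P}$.

Let $J=\{j:|w_j''\cdot\gamma|>P|w_j''|\}$. By Cauchy–Schwarz, $\mathbb E\sum_{j\in J}(p_j+z_j^2)\le Ce^{-P^2/4}$. Markov's inequality gives the first bound outside probability $e^{-P}$. For $j\notin J$,
$$z_j^2\le2\pi_j|z|^2+8P^2|w_j''|^2\le(30P+96P^2/\sigma^2)\,p_j|z|^2,$$
which gives the second. ∎

### C.3 Compressing one layer

Fix an $e^{-10P}$-net of the ball of radius $\sqrt{3k}$ in $\mathbb R^k$, of size at most $e^{CkP}$. A *code* $\mathbf a$ is a list of at most $k$ pairs $(\hat a_i,\hat\beta_i)$ of net points. The set $\mathcal A$ of codes does not depend on the network, and $\log|\mathcal A|\le Ck^2P$.

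For $\xi\in\mathbb R^k$, put $\hat\zeta_i=\hat\beta_i\cdot\xi$ and $\hat Z=((\hat a_i,\phi(\hat\zeta_i)))_i$. For measurable $g:\mathbb R^k\to[-1,1]$, define
$$(K_{\mathbf a}g)(\xi)=\begin{cases}1&\text{if }|\phi(\hat\zeta)|\le\kappa|\hat\zeta|/2,\\ \int g\,d\bar\nu_{\hat Z}&\text{otherwise.}\end{cases}$$
This function again takes values in $[-1,1]$.

For a unit vector $u$, write $g^Q(u)=\mathbb Eg(Q^\top u+\sigma\gamma)$. With $z=W(u+\sigma\gamma)$, $h=\phi(z)$ and $\varrho=|h|/|z|$, define
$$(T_Wf)(u)=\mathbb E\big[f(h/|h|)\mathbf 1_{\varrho>0}+\mathbf 1_{\varrho=0}\big],\qquad(T_W^\kappa f)(u)=\mathbb E\big[f(h/|h|)\mathbf 1_{\varrho\ge\kappa}+\mathbf 1_{\varrho<\kappa}\big].$$

**Lemma 5.** *Given $W$ and $Q$, there is a random pair $(\mathbf a,Q')$, where $\mathbf a\in\mathcal A$ and $Q'\in\mathbb R^{m'\times k}$ has orthonormal columns, such that for all $g$ and at all unit vectors,*
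$$T_Wg^Q-C2^{-P}\le\mathbb E\,(K_{\mathbf a}g)^{Q'}\le T_W^\kappa g^Q+C2^{-P}.$$

*Proof.* Draw $M\sim\text{Poisson}(N)$ indices $j_i$ independently from $p$. If $M>k$, which has probability at most $e^{-P}$, choose the pair arbitrarily. Otherwise, choose $Q'$ whose range contains all the rows $w_{j_i}$. Obtain $\mathbf a$ by rounding
$$a_i=Q_{j_i}/\sqrt{p_{j_i}},\qquad\beta_i=Q'^\top w_{j_i}/\sqrt{p_{j_i}}$$
to the net.

Fix $u$, draw $\gamma$ independently, and put $\xi=Q'^\top(u+\sigma\gamma)$. The middle quantity in the lemma is $\mathbb E(K_{\mathbf a}g)(\xi)$. Moreover, $\zeta_i:=\beta_i\cdot\xi=z_{j_i}/\sqrt{p_{j_i}}$.

At a total cost of $Ce^{-P}$, we may discard the events that $M>k$, that Lemma 4 fails, that some $j_i\in J$, or that $|\xi|>e^P$. For the last one, use $\mathbb E|\xi|^2\le k+1$. Outside these events, $|\hat\zeta-\zeta|\le e^{-8P}$. We now condition on a $\gamma$ for which Lemma 4 holds. This leaves the law of the indices unchanged.

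*The ratio test.* Restricted to indices outside $J$, the quantities $|\zeta|^2/(N|z|^2)$ and $|\phi(\zeta)|^2/(N|z|^2)$ are Poisson sums. Their means are within $e^{-P}$ of $1$ and $\varrho^2$. Their jumps and variances are at most $\kappa^2B^2/N$.

After division by $\kappa$, both sums satisfy (4). So outside probability $e^{-P}$, they deviate from their means by at most $\kappa\eta\le\kappa^2/P^{10}$. In that case $|\phi(\hat\zeta)|^2/|\hat\zeta|^2$ is within $\kappa^2/20$ of $\varrho^2$. Hence $K_{\mathbf a}$ uses its first case when $\varrho<\kappa/4$, and its second case when $\varrho\ge\kappa$.

*The simulation.* Suppose $\varrho\ge\kappa/4$. Let $\tilde h$ be $h$ with the coordinates in $J$ set to zero, and let $\tilde u=\tilde h/|\tilde h|$. By Lemma 4,
$$|\tilde h|\ge\kappa|z|/8\ge e^{-2P},\qquad\big|\tilde u-h/|h|\big|\le2e^{-8P},\qquad|\tilde u_j|\le B\sqrt{p_j}.$$
Lemma 2 therefore applies to $(a,b)=(Q_j,\tilde u_j)/\sqrt{p_j}$ with $j\sim p$, for which $\mathbb E[ab]=Q^\top\tilde u$. Let $Z$ be the list given by our indices. Since $g^Q$ is $(1/\sigma)$-Lipschitz,
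$$\Big|\mathbb E\int g\,d\bar\nu_Z-g^Q(h/|h|)\Big|\le C2^{-P}.\tag{5}$$

*The rounding.* Outside the discarded events, $Z$ equals $((a_i,\phi(\zeta_i)))_i$ up to a positive scaling of the second entries. For each $q_r$, on the event $\mathcal E$ of Step 1 above, the retained part of $\phi(\zeta)$ has norm at least $|\tilde h|\ge e^{-2P}$. Rounding then moves $\mu_{q_r}$ by at most
$$\sqrt ke^{-10P}+2\sqrt3\,ke^{-6P}\le e^{-5P}.$$
The corresponding Gaussian moves by at most $e^{-4P}$ in $\|\cdot\|_1$. The map $\nu\mapsto\nu/\|\nu\|_1$ is $2$-Lipschitz on $\{\|\nu\|_1\ge1\}$. So by (3), replacing $Z$ by $\hat Z$ in (5) costs at most $Ce^{-P}$ beyond the discarded events.

Finally, $\int g\,d\bar\nu_{\hat Z}\le(K_{\mathbf a}g)(\xi)\le1$ always holds. The lower bound follows by splitting at $\varrho=\kappa/4$, and the upper bound by splitting at $\varrho=\kappa$. ∎

### C.4 Completing the proof

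Pad the input and the hidden layers with zeros, so that all have dimension at least $k$. This changes neither loss.

Under c-RWP, $(W_l+\epsilon_l)h$ has the law of $W_l(h+\sigma|h|\gamma)$, independently of the earlier layers. Let $Q_H$ have orthonormal columns, the first being $W_H^\top$. Let $g_H(\xi)=\mathbf 1\{y\xi_1\le0\}$. By homogeneity,
$$\ell=\big(T_{W_1}\cdots T_{W_{H-1}}g_H^{Q_H}\big)(x),\qquad\ell^\kappa=\big(T^\kappa_{W_1}\cdots T^\kappa_{W_{H-1}}g_H^{Q_H}\big)(x).$$

For $l=H-1,\dots,1$, draw $(\mathbf a_l,Q_l)$ by applying Lemma 5 to $(W_l,Q_{l+1})$. Set $g_l=K_{\mathbf a_l}g_{l+1}$. The law of these draws does not depend on $(x,y)$. The operators $T_W$ and $T^\kappa_W$ are affine, monotone and nonexpansive in the supremum norm. So induction gives, for all $(x,y)$,
$$\ell-CH2^{-P}\le\mathbb E\,g_1^{Q_1}(x)\le\ell^\kappa+CH2^{-P}.\tag{6}$$

Now consider hypotheses $(\mathbf a_1,\dots,\mathbf a_{H-1},\Gamma)\in\mathcal A^{H-1}\times\mathbb R^{d\times k}$, with loss $g_1(\Gamma^\top x)\in[-1,1]$. Take the prior that is uniform on the codes and $\mathcal N(0,\sigma^2I)$ on $\Gamma$.

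For each outcome of the draws, take the posterior that fixes the codes and has $\Gamma\sim\mathcal N(Q_1,\sigma^2I)$. Its mean loss is $g_1^{Q_1}(x)$. Its divergence from the prior is
$$D=(H-1)\log|\mathcal A|+\frac k{2\sigma^2}\le CHk^2P .$$

Hoeffding's lemma, Markov's inequality and the Donsker–Varadhan formula give the standard PAC-Bayes bound. With probability $1-\delta$, every posterior of divergence at most $D$ has generalization gap at most $\sqrt{2(D+\log(1/\delta))/n}$. This event does not depend on $w$. Averaging over the draws and using (6),
$$\mathrm{Gap}\le CH2^{-P}+Ck\sqrt{HP/n}+\sqrt{2\log(1/\delta)/n}.$$
Since $k=\lceil P^{36}\kappa^{-4}\sigma^{-8}\rceil$ and $H2^{-P}\le1/n$, the theorem follows. ∎

## Appendix D. Proof of Theorem 4

**Lemma 6.** *Let $\alpha,\kappa\le1/2$. Consider a layered NAND circuit with $H-1$ layers of gates and at most $m$ wires per layer, including the input $b$. Let $y(b)\in\{\pm1\}$ be its output. Under c-RWP, some network of depth $H$ satisfies, for every $b$,*
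$$\ell^\kappa\big(w;(1,b),y(b)\big)\le CHm\,e^{-c/(\sigma^2m)}.$$

*Proof.* We maintain the following invariant, where $b_i\in\{0,1\}$ are the current wires. For some scale $s>0$ we have $|h|\le C\sqrt m\,s$, and fixed linear functionals of norm at most $C$ take the values $s,sb_1,sb_2,\dots$ on $h$. This holds at the input.

The next layer sees $h+\sigma|h|\gamma$. Outside probability $Cme^{-c/(\sigma^2m)}$, the perturbed readings $\tilde s,\tilde b_1,\tilde b_2,\dots$ are all within $s/12$ of the true ones.

For a gate with inputs $i,j$, put $t=5\tilde s-3\tilde b_i-3\tilde b_j$. Then $t<0$ if both bits are $1$, and $t\ge\tilde s$ otherwise. So, exactly,
$$t_+-(t-\tilde s)_+=\tilde s\cdot\mathrm{NAND}(b_i,b_j).$$

Give the layer the pre-activations $\pm\tilde s$, together with $\pm t$ and $\pm(t-\tilde s)$ for each gate. Since $v_+=(\phi(v)+\alpha\phi(-v))/(1-\alpha^2)$, the invariant is restored at scale $\tilde s$. The pre-activations come in opposite pairs, so $|h_l|\ge|z_l|/\sqrt2$. The last layer computes $2\tilde b_{\rm out}-\tilde s$, which has the correct sign. ∎

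Every Boolean function of $q$ bits has a layered NAND circuit of width $O(q)$ and depth $O(q2^q)$, obtained by evaluating its disjunctive normal form one literal at a time. Wires are copied by double negation. The depth can be padded, with a leftover negation absorbed into the output weights.

Choose $V=2^q$ of order $H/\log H$ so that these circuits fit in $H-1$ layers. For the stated $\sigma$, Lemma 6 realizes every labelling of the $V$ inputs with loss at most $(nH)^{-2}$ on each.

Let $\mathcal D$ be uniform on these inputs with $y=1$. Choose the network that predicts $-1$ exactly on the inputs sampled fewer than $n/V$ times. Its gap is at least the total variation distance between the empirical and uniform distributions, minus $2(nH)^{-2}$. The expectation of that distance is
$$\frac V{2n}\,\mathbb E\big|\mathrm{Bin}(n,1/V)-n/V\big|\ge c\min\{1,\sqrt{V/n}\}.\qquad∎$$

## Appendix E. Proof of Proposition 1

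Under either perturbation, the conditional covariance of $z_l$ given $h_{l-1}$ has trace $\sigma^2\|W_l\|_F^2|h_{l-1}|^2$. Since $|h_l|\ge\alpha|z_l|$, induction gives
$$\mathbb E_\epsilon(f(x;w+\epsilon)-y)^2\ge\alpha^{2H-2}\sigma^{2H}\prod_l\|W_l\|_F^2 .$$
So $L^{\rm m}(w)\le1$ implies $\prod_l\|W_l\|_F\le M:=\alpha^{1-H}\sigma^{-H}\lambda^{-1/2}$.

By homogeneity and Theorem 1 of Golowich et al. (2018), the networks of all widths satisfying this constraint have Rademacher complexity at most $(\sqrt{2H\log2}+1)M/\sqrt n$ on unit inputs. The loss $\min\{1,(1-yf)_+^2\}$ is $2$-Lipschitz, and it lies between the 0-1 loss and the squared loss. The standard Rademacher bound for this loss completes the proof. ∎
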